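# A Short Proof of the Characterization of the p-Generalized Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinz, Gerwinn and Bethge showed that, in dimension at least two, a factorial $L_p$-spherically symmetric density is $p$-generalized Normal, provided that it is bounded and has bounded continuous derivatives. We give a proof of a few lines which needs only the boundedness of the density. An exponential factor makes the radial profile periodic, and taking a single supremum shows that this periodic function is constant. With an integral in place of the supremum, boundedness can be dropped as well.

*Key words:* characterization, $p$-generalized Normal distribution, $L_p$-spherical symmetry, Cauchy's functional equation

## 1 Introduction

A spherically symmetric density with independent coordinates must be Gaussian [Maxwell(1860), Kac(1939)]. The same question can be asked about the $L_p$-spherically symmetric densities [Osiewalski and Steel(1993), Gupta and Song(1997)]. These are the probability densities on $\mathbb{R}^n$ of the form $f(\mathbf{x})=g(\sum_{i=1}^n|x_i|^p)$, where we call $g:[0,\infty)\to[0,\infty)$ the profile. Throughout, $n\ge 2$ and $0<p<\infty$. A factorial example is the $p$-generalized Normal density [Goodman and Kotz(1973)]

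$$
f(\mathbf{x})=\prod_{k=1}^n\frac{p}{2\Gamma\!\left(\frac1p\right)(2\sigma^2)^{1/p}}\exp\left(-\frac{|x_k|^p}{2\sigma^2}\right),\qquad \sigma>0. \tag{1}
$$

[Sinz et al.(2009)] proved that there is no other example among the bounded $C^1$ densities with bounded partial derivatives. They derive Cauchy's exponential equation for the profile and convert it into a differential equation.

Here we obtain the same functional equation more directly and solve it without calculus. The closest earlier argument we know concerns the additive Cauchy equation. [Reem(2017), Section 3] subtracts a linear function, so that a periodic remainder is left, and then integrates over a period. The reduction to a periodic function is classical, see e.g. [Young(1958)]. Our last step is the familiar reason why a bounded positive character of a group is trivial. Neither device is ours. The contribution of this note is to combine them into a self-contained proof of the characterization, in which boundedness does all the work previously done by smoothness.

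## 2 Characterization

**Theorem 1** *Let $n\ge2$, $0<p<\infty$, and let $f(\mathbf{x})=g(\sum_{i=1}^n|x_i|^p)$ be a bounded probability density on $\mathbb{R}^n$. If $f$ is factorial, i.e. $f(\mathbf{x})=\prod_{k=1}^n h_k(|x_k|^p)$ for all $\mathbf{x}$, then $f$ is the $p$-generalized Normal density (1) for some $\sigma>0$.*

**PROOF.** At $\mathbf{x}=(s^{1/p},t^{1/p},0,\dots,0)$ the factorization reads $g(s+t)=c\,h_1(s)h_2(t)$ with a constant $c$. Hence

$$
g(s+t)\,g(0)=c^2h_1(s)h_2(t)h_1(0)h_2(0)=g(s)\,g(t)\qquad\text{for all } s,t\ge0. \tag{2}
$$

Since $f$ is a density, $g(b)>0$ for some $b>0$, and (2) with $s=t=b$ gives $g(0)>0$. Choose $\lambda\in\mathbb{R}$ such that $r(u):=e^{\lambda u}g(u)/g(0)$ satisfies $r(b)=1$.

By (2), $r(s+t)=r(s)r(t)$, so $r$ has period $b$. On every half-line $[s,\infty)$ it therefore has the same supremum $M$ as on $[0,b]$, and $1\le M<\infty$ because $g$ is bounded. Thus

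$$
M=\sup_{t\ge0}r(s+t)=r(s)\sup_{t\ge0}r(t)=r(s)\,M\qquad\text{for all } s\ge 0.
$$

So $r\equiv1$, that is, $g(u)=g(0)e^{-\lambda u}$. Since $f$ has total mass one, $\lambda$ is positive and $f$ is the density (1) with $2\sigma^2=1/\lambda$. $\square$

Theorem 1 contains the theorem of [Sinz et al.(2009)], with both assumptions on derivatives removed. In their formulation all $h_k$ equal one non-negative function $h$. Then $h(u)^n=g(nu)$, which identifies $h(|x_k|^p)$ as the $k$-th factor in (1).

The next result is not needed for their theorem. It shows that the same idea covers unbounded densities, and factorizations that hold only almost everywhere (a.e.). As in [Reem(2017)], we now integrate over a period.

**Theorem 2** *Let $n\ge2$, $0<p<\infty$, and let $\mathbf{X}$ have the density $g(\sum_{i=1}^n|x_i|^p)$ with $g$ Borel measurable. If $X_1$ is independent of $(X_2,\dots,X_n)$, then this density equals (1) a.e. for some $\sigma>0$.*

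**PROOF.** Integrating out the other coordinates shows that $X_1$ and $(X_2,\dots,X_n)$ have densities of the form $h(|x_1|^p)$ and $k(\sum_{i\ge2}|x_i|^p)$. The volume of $\{\mathbf{y}\in\mathbb{R}^d:\sum_i|y_i|^p\le t\}$ is proportional to $t^{d/p}$. Hence $\mathbf{y}\mapsto\sum_i|y_i|^p$ maps Lebesgue measure to a measure with a positive continuous density on $(0,\infty)$. It follows that $g,h,k$ are integrable on compact subintervals of $(0,\infty)$, and that independence gives

$$
g(s+t)=h(s)k(t)\qquad\text{for a.e. }(s,t)\in(0,\infty)^2. \tag{3}
$$

Let $E$ be the set of $t>0$ such that $0<k(t)<\infty$ and (3) holds for a.e. $s$. Since $k$ is the profile of a density, Fubini's theorem shows that $E$ has positive measure. Pick $a<b$ in $E$ such that $E\cap[a,b]$ has positive measure, and choose $\lambda$ with $e^{\lambda a}k(a)=e^{\lambda b}k(b)$.

Write $G,H,K$ for the functions $g,h,k$ multiplied by $u\mapsto e^{\lambda u}$. They satisfy (3) as well, and $K(a)=K(b)$ gives $G(s+a)=G(s+b)$ for a.e. $s>0$. The integral of $G$ over $[s+a,s+b]$ therefore does not depend on $s\ge0$, and

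$$
\int_a^bG(t)\,dt=\int_a^bG(s+t)\,dt=H(s)\int_a^bK(t)\,dt\qquad\text{for a.e. } s>0.
$$

The last integral is positive and finite, so $H$ is a.e. constant. By (3), $G$ is then a.e. constant on $(t,\infty)$ for a.e. $t>0$, and hence on $(0,\infty)$. Thus $g(u)=Ce^{-\lambda u}$ a.e., and normalization yields (1) as before. $\square$

## 3 Discussion

The proof of Theorem 1 relies on one observation: shifting $r$ by $s$ multiplies it by $r(s)$, while shifting a periodic function cannot change its supremum. It uses no derivative, no induction and no approximation. Integration enters only through the fact that $f$ has total mass one.

Each of the other routes known to us needs more.

- [Sinz et al.(2009)] first prove that the marginals coincide and do not vanish at the origin. After reaching (2), they differentiate the profile at zero and use uniqueness for a linear differential equation. Above, the marginals disappear after the first line and no differential equation arises.
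- The usual derivation for $p=2$ differentiates $\log f$ and separates variables, see e.g. [Bonnin(2025), Section 2.1]. This step requires a differentiable and everywhere positive density.
- The method of [Cauchy(1821)] solves (2) at integers by induction, then at rationals, and finally at reals by continuity.
- The additive argument of [Reem(2017), Remark 3.3] can be applied to $\log(g/g(0))$ only after this function is shown to be finite and locally integrable. The supremum needs just an upper bound on $g$, which is a hypothesis.
- The main proof of [Mukherjee(2017)] assumes no density, but it concerns $p=2$ and uses the strong law of large numbers and the uniqueness of the invariant measure on the sphere.

We do not claim the statement of Theorem 2 as new. By [Lukacs(1955)], two independent, positive, non-degenerate random variables whose ratio is independent of their sum are gamma distributed with a common scale. Theorem 2 can be deduced by applying this to $|X_1|^p$ and $\sum_{i\ge2}|X_i|^p$. That deduction leaves the difficulty inside Lukacs's theorem, whereas the proofs above invoke no result on characterizations or functional equations.

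Finally, removing smoothness matters for $p\le1$, where the density (1) is itself not differentiable on the coordinate hyperplanes. Both theorems cover this range, including the product of Laplace densities at $p=1$, without a separate argument.

## References

[Bonnin(2025)] Bonnin, R., 2025. Characterization of Gaussian tensor ensembles. arXiv:2505.02814.

[Cauchy(1821)] Cauchy, A.-L., 1821. Cours d'analyse de l'École Royale Polytechnique. Debure, Paris.

[Goodman and Kotz(1973)] Goodman, I. R., Kotz, S., 1973. Multivariate θ-generalized normal distributions. Journal of Multivariate Analysis 3, 204–219.

[Gupta and Song(1997)] Gupta, A. K., Song, D., 1997. $L_p$-norm spherical distribution. Journal of Statistical Planning and Inference 60, 241–260.

[Kac(1939)] Kac, M., 1939. On a characterization of the normal distribution. American Journal of Mathematics 61 (3), 726–728.

[Lukacs(1955)] Lukacs, E., 1955. A characterization of the gamma distribution. Annals of Mathematical Statistics 26, 319–324.

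[Maxwell(1860)] Maxwell, J. C., 1860. Illustrations of the dynamical theory of gases, Part I. Philosophical Magazine 19, 19–32.

[Mukherjee(2017)] Mukherjee, S., 2017. A proof of the Herschel-Maxwell theorem using the strong law of large numbers. arXiv:1701.02228.

[Osiewalski and Steel(1993)] Osiewalski, J., Steel, M., 1993. Robust Bayesian inference in $l_q$-spherical models. Biometrika 80, 456–460.

[Reem(2017)] Reem, D., 2017. Remarks on the Cauchy functional equation and variations of it. Aequationes Mathematicae 91, 237–264. arXiv:1002.3721.

[Sinz et al.(2009)] Sinz, F., Gerwinn, S., Bethge, M., 2009. Characterization of the $p$-generalized normal distribution. Journal of Multivariate Analysis 100 (5), 817–820.

[Young(1958)] Young, G. S., 1958. The linear functional equation. American Mathematical Monthly 65, 37–38.
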